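# Flow Scheduling with General Polynomial Costs: Negative Coefficients Square the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu and Zhao schedule unit flows through a virtual game in which each user pays the cost that he adds to the network. They treat all convex polynomial edge costs, but give a value for the Price of Anarchy only when the coefficients are nonnegative. In this paper we find the value for arbitrary signs. For nonnegative, nondecreasing, convex costs of degree $d$, it is
$$\Big(\big(\tfrac4{\mathrm e}+o(1)\big)\frac{d^2}{\ln^3 d}\Big)^d,$$
against $\Theta(d/\ln d)^d$ for nonnegative coefficients. Their algorithm can be this inefficient even when started from the empty network. The same formula holds for ordinary atomic routing. For nonatomic routing the value is $(1+o(1))d^2/\ln^2d$, asymptotically the square of the classical one. We then connect the two regimes by tight bounds for costs whose first $r$ derivatives are nonnegative. Finally, we give a local price that lowers the Price of Anarchy to $((4/\mathrm e+o(1))d/\ln d)^d$, and show that no local price has a smaller leading constant.

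***Keywords:** Flow Scheduling, Price of Anarchy, Marginal Cost Pricing, Polynomial Inequalities*

## I. INTRODUCTION

We study the virtual game of Yang, Liu and Zhao [1]. Users take turns rerouting their flows, and an edge charges each user the extra cost that his flow causes. The process stops at a Nash equilibrium, whose quality is measured by the Price of Anarchy.

The analysis in [1] has two parts. Theorem 2 there concerns general convex polynomials and asserts that a constant bound exists. This constant is assembled from quantities that depend on the individual polynomials. Theorem 3 there gives a formula, but requires nonnegative coefficients. That requirement excludes natural convex costs such as $(x-1)^4+4x-1$, and a curve fitted to measurements has no reason to meet it. So we ask: *does the degree alone bound the Price of Anarchy for general convex polynomials, and what is the bound?*

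The degree does suffice. The table gives the asymptotic values for the virtual game and for the two standard routing games. Its last column is Theorem 1.

| Price of Anarchy | Nonnegative coefficients | Arbitrary signs |
|---|---|---|
| Virtual game ($d$-th root) | $\Theta(d/\ln d)$ | $(4/\mathrm e)\,d^2/\ln^3d$ |
| Atomic routing ($d$-th root) | $d/\ln d$ | $(4/\mathrm e)\,d^2/\ln^3d$ |
| Nonatomic routing | $d/\ln d$ | $d^2/\ln^2d$ |

Theorem 2 describes the whole passage between the two columns. Theorem 3 shows that a different incentive removes the squaring for unit flows.

### A. Background of the Price of Anarchy

For nonnegative coefficients the theory is exact. Roughgarden [2] found the nonatomic value. After the bounds of [3], [4], Aland et al. [5] found the atomic values. Paccagnan et al. [6] computed the values for marginal cost tolls, which are the incentive of [1], and for optimal local tolls.

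For a general class of costs, [2], [7], [8] express the Price of Anarchy as an extremal problem over the class. Paccagnan and Gairing [9] do the same for the best efficiently computable tolls. Kannan, Busch and Spirakis [10] bound the Price of Anarchy of polynomially bounded costs in terms of the parameters of the cost functions. To our knowledge, these extremal problems have not been solved for polynomials with signed coefficients.

The closest recent work is that of Piliouras et al. [11]. They show that the Price of Anarchy becomes unbounded when affine latencies may have negative intercepts, even if they are positive at the loads that occur. Our results locate the cause. Negative values near zero load can destroy every bound, but negative coefficients alone cannot.

The game-theoretic steps of our proofs are standard. Upper bounds use edge-by-edge inequalities as in [7], [12]. Lower bounds use Pigou's network and load-balancing trees of the kind found in [13], [14]. Our contribution is the solution of the extremal problems and the new price.

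### B. Background of Polynomial Inequalities

On $[0,1]$, a polynomial with nonnegative coefficients has slope at most $d$ times its maximum. For a general polynomial, Markov's inequality allows a factor of order $d^2$. This is the origin of the squaring.

Kroó and Szabados [15] and Erdélyi [16] studied the Markov factor of polynomials with $r$ nonnegative derivatives. It has order $d^2/r$ and is governed by Jacobi polynomials, which we also use. Our growth estimate belongs to the theory of incomplete polynomials [17], [18], and we prove the form that we need.

These results do not determine the atomic Price of Anarchy. A bad cost must grow greatly between loads $1$ and $k$, and must also jump between $k$ and $k+1$. The two demands compete for the same $d$ zeros. Resolving this competition gives the factor $\ln^3d$ and the constant $4/\mathrm e$.

## II. SYSTEM MODEL

### A. Cost Modeling

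Each of $K$ users sends one unit of flow along a path from his source to his destination in a directed graph. If $x_e$ is the load of edge $e$, the total cost is
$$C(x)=\sum_e c_e(x_e).\tag{1}$$
Here $c_e$ is the expected edge cost of [1], and we take it as known.

**Definition 1:** For $1\le r\le d$, let $\mathcal M_{d,r}$ be the set of real polynomials $p$ of degree at most $d$ such that $p,p',\dots,p^{(r)}$ are nonnegative on $[0,\infty)$.

Thus $r=1$ gives the nondecreasing costs, $r=2$ gives the nondecreasing convex costs, and $r=d$ gives nonnegative coefficients. An edge with the zero polynomial is called *free*.

### B. Incentive

In the **virtual game**, $c_e\in\mathcal M_{d,r}$ with $r\ge2$. At load $t$, every user of $e$ pays
$$g_e(t)=c_e(t)-c_e(t-1).\tag{2}$$
The algorithm of [1] starts from the empty network and runs in *circles*. In each circle, every user in turn takes a cheapest path. We assume $c_e(0)=0$, since removing constant terms preserves the prices and can only increase the ratio of equilibrium cost to optimal cost.

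We also consider the standard games, in which users pay latencies $\ell_e\in\mathcal M_{d,r}$ and the total cost is $\sum_e x_e\ell_e(x_e)$. In **atomic routing**, users have positive weights and loads are sums of weights. In **nonatomic routing**, users are infinitesimal.

**Definition 2:** The **Price of Anarchy** is the supremum, over instances with positive optimal cost and over their pure equilibria, of the equilibrium cost divided by the optimal cost. We denote it by $V(d,r)$, $A(d,r)$ and $N(d,r)$ for the virtual, atomic and nonatomic games.

Let $x$ be an equilibrium and $y$ an optimum. Compare each user's path with his path in $y$, and sum with the users' weights. Since prices are nondecreasing, the three games satisfy, respectively,
$$\begin{aligned}
\sum_e x_eg_e(x_e)&\le\sum_e y_eg_e(x_e+1),\\
\sum_e x_e\ell_e(x_e)&\le\sum_e y_e\ell_e(x_e+y_e),\\
\sum_e x_e\ell_e(x_e)&\le\sum_e y_e\ell_e(x_e).
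\end{aligned}\tag{3}$$

Convexity is necessary in the virtual game. Take two parallel edges with costs $K^3+(t-K)^3$ and $2t$. Placing all users on the first edge is an equilibrium with ratio at least $K^2/2$.

### C. Notation

Throughout,
$$L=\ln d,\qquad \varepsilon=\frac{\ln L}{L},\qquad \|p\|_k=\max_{0\le t\le k}|p(t)|,$$
and $d$ is sufficiently large. The classes grow with $d$, so our upper bounds imply finiteness for every degree. The Chebyshev polynomial of degree $n$ is $T_n$.

We use three classical facts [19]. For $\deg p\le d$, $y>0$ and $s\ge1$, Chebyshev's growth inequality gives
$$\|p\|_{sy}\le T_d(2s-1)\|p\|_y\le\min\big\{(4s)^d,\ \mathrm e^{2d\sqrt{s-1}}\big\}\|p\|_y.\tag{4}$$
Markov's inequality gives
$$\|p'\|_y\le (2d^2/y)\,\|p\|_y.\tag{5}$$
Finally, a monic polynomial $u$ of degree $n$ has $\|u\|_1\ge4^{-n}$.

## III. PRICE OF ANARCHY

### A. General Polynomial Function: Sharp Value

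**Theorem 1:** Fix $r\ge1$, with $r\ge2$ for the virtual game. As $d\to\infty$,
$$V(d,r)^{1/d},\ A(d,r)^{1/d}=\Big(\frac4{\mathrm e}+O(\varepsilon)\Big)\frac{d^2}{L^3},\qquad N(d,r)=(1+O(\varepsilon))\frac{d^2}{L^2}.\tag{6}$$
The lower bounds for $V$ and $A$ hold with unit flows, a common destination and two paths per user. They hold at a strict equilibrium that, for a suitable order of the users, is reached in the first circle.

The proof rests on four lemmas. The first describes the competition for zeros. A jump after load $k$ needs many zeros far from the origin, and each such zero reduces the growth from load $1$.

**Lemma 1:** Let $p\ne0$ be a real polynomial of degree at most $d$, and let $2\le R\le k/2$. Suppose $p$ has $m$ complex zeros of modulus greater than $R$, counted with multiplicity. For $H>0$ and $\delta=H/(k-R)$,
$$\|p\|_{k+H}\le\exp\big(\sqrt{8md\delta}+2d\delta\big)\|p\|_k.\tag{7}$$
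Moreover,
$$\|p\|_{k+1}\le\big(4(k+2R)\big)^dR^{-m}\|p\|_1.\tag{8}$$

Eliminating $m$ gives the inequality behind the atomic upper bounds.

**Lemma 2:** There are numbers $\Lambda_d$ with $\Lambda_d^{1/d}=(4/\mathrm e+O(\varepsilon))d^2/L^3$ and the following property. If $p$ is a real polynomial of degree at most $d$, $k\ge0$, and $\|p\|_{k+1}>\Lambda_d\|p\|_1$, then
$$k>d^2/L^4\qquad\text{and}\qquad\|p\|_{k+1}\le d^2L^{-9}\|p\|_k.$$

For the lower bounds, we multiply a Chebyshev polynomial, which supplies the growth, by a Jacobi polynomial, which supplies the jump. We square the product and integrate $r$ times.

**Lemma 3:** Let $r,H\ge1$, $k\ge2$, $n\ge0$ and $m>j\ge0$ be integers with $2n+2m+r\le d$. Put $z=(m-j)(m+2n)H/(k+1)$. There is a nonzero $c\in\mathcal M_{d,r}$ with $c(0)=0$ such that
$$\frac{c(k+H)}{c(k)}\ge z^{2j+r}\,\frac{r!\,(2j)!}{j!^2\,(j+r)!^2\,(2j+r)!},\tag{9}$$
$$\frac{c(k)}{c(1)}\ge\frac{(4k-4)^{2n}}{4\,(2d^2)^r\,(2\mathrm ed/m)^{2m}}.\tag{10}$$

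The last lemma turns a jump into a network.

**Lemma 4:** Let $r\ge2$, and let $c\in\mathcal M_{d,r}$ be nonzero with $c(0)=0$. Suppose $c(k+1)\ge Jc(k)$ for an integer $k\ge1$ and some $J>0$. Then
$$N(d,r)\ge\frac{k+1}{1+k/J}.$$
If $J\ge2k+2$, then $V(d,r)$ and $A(d,r)$ are at least $c(k)/(2c(1))$, on instances of the kind described in Theorem 1.

The cost that attains (6) in the virtual game jumps at load about $d^2/L^3$ and spends about $d/(2L)$ of its degree on the jump. The lemmas and the theorem are proved in Appendices A–E.

### B. Polynomial Function with $r$ Nonnegative Derivatives: Tight Order

By Theorem 1, no fixed number of derivative conditions changes even the leading constant. We now let $r$ grow with $d$. Put
$$D=\frac{d^2}{L(r+L)},\qquad \Psi=\frac{d+D}{L}=\frac dL+\frac{d^2}{L^2(r+L)}.$$

**Theorem 2:** With absolute implied constants, for all $1\le r\le d$ (and $r\ge2$ for the virtual game),
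$$V(d,r)^{1/d},\ A(d,r)^{1/d}=\Theta(\Psi),\qquad N(d,r)=\Theta(D).$$

So the first $\ln d$ derivative conditions leave these orders unchanged. For $r=\lceil d^\alpha\rceil$ with $0<\alpha\le1$, the two atomic values are $d^{(2-\alpha-o(1))d}$. Their $d$-th roots return to the classical order exactly when $r=\Omega(d/\ln d)$. The nonatomic game needs $r=\Omega(d)$.

The additional idea is that, apart from its initial Taylor terms, a member of $\mathcal M_{d,r}$ has a convex $(r-1)$-th root. A jump over one unit of load therefore forces a much larger jump over a longer interval, to which Lemma 1 applies.

**Lemma 5:** There is an absolute constant $B\ge4$ such that, for $p\in\mathcal M_{d,r}$ and $k\ge2d/L$,
$$p(k+1)\le\sqrt d\,p(k)+(B\Psi)^dp(1).$$
The last term can be omitted if $k\ge BD$.

The proofs are in Appendices F and G.

## IV. INCENTIVE DESIGN

The price (2) gives no warning of a jump until the load reaches it. A router can do better by looking ahead along its own cost curve.

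**Definition 3:** A **local pricing rule** for degree $d$ assigns a price function $\pi:\{1,2,\dots\}\to[0,\infty)$ to every $c\in\mathcal M_{d,2}$ with $c(0)=0$. Users pay $\pi$ in place of (2), and the total cost remains (1).

Under any such rule, improving moves terminate, because they decrease Rosenthal's potential $\sum_e\sum_{t=1}^{x_e}\pi_e(t)$. Our rule is
$$\pi(x)=2\,\Gamma(x)\sup_{t\ge x}\frac{c(t)}{t\,\Gamma(t)},\tag{11}$$
where $t$ ranges over integers and
$$\Gamma(x)=\prod_{s=1}^{x-1}\gamma_s,\qquad\gamma_s=\max\Big\{1,\ \min\big\{s/6,\ (1+1/s)^{d-1}\big\}\Big\}.$$
It is the least price that covers twice the average cost and rises by a factor of at most $\gamma_x$ from load $x$ to load $x+1$.

**Theorem 3:** For costs in $\mathcal M_{d,2}$, the Price of Anarchy of rule (11) is
$$\Big(\big(\tfrac4{\mathrm e}+O(\varepsilon)\big)\frac dL\Big)^d.$$
Every local pricing rule has Price of Anarchy at least $((4/\mathrm e-O(\varepsilon))d/L)^d$.

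Thus the marginal price (2) is worse than the best local price by a factor $((1+o(1))d/\ln^2d)^d$. The proof is in Appendix H.

Our upper bounds also hold when strategies are arbitrary sets of resources. In that setting, central computation cannot improve the constant in Theorem 3 either. Theorem 1 of [9] states the following. If all resources have cost $c$, with $c$ convex and $c(x)/x$ positive and nondecreasing, then approximating the optimum within any factor below
$$\sup_{x\in\mathbb N}\frac{\mathbb E\,c(\mathrm{Poisson}(x))}{c(x)}$$
is NP-hard. The term $x=1$ is at least $c(t)/(\mathrm e\,t!\,c(1))$ for every positive integer $t$. This is the quantity that we bound from below in Appendix H.

## V. CONCLUSIONS

The degree alone bounds the Price of Anarchy of the virtual game for all nonnegative, nondecreasing, convex polynomial costs. Allowing negative coefficients raises the bound from $d^{(1-o(1))d}$ to $d^{(2-o(1))d}$, and the same squaring occurs in atomic and nonatomic routing. We found the leading constants, the effect of each number of nonnegative derivatives, and an asymptotically best local incentive. All these values are asymptotic in $d$. We have not determined the exact values for small degrees.

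## APPENDIX A: Proof of Lemma 1

We first show that if $P(s)=s^nQ(s)$ with $\deg Q=m$, then for $\delta\ge0$,
$$|P(1+\delta)|\le\exp\big(2\sqrt{m(m+2n)\delta}+2n\delta\big)\|P\|_1.\tag{12}$$
This is clear for $m=0$. Otherwise put $\rho=m/(m+2n)\in(0,1]$ and
$$s(w)=\frac{(1+\rho w)(1+\rho/w)}{(1+\rho)^2},\qquad G(w)=w^mQ(s(w))\Big(\frac{1+\rho w}{1+\rho}\Big)^{2n}.$$
The function $G$ is a polynomial in $w$. On $|w|=1$ we have $s(w)\in[0,1]$ and $|G(w)|=|P(s(w))|$. By the maximum principle, $|G|\le\|P\|_1$ on the unit disk.

Choose $\tau\ge0$ with $\sigma:=\sinh(\tau/2)=(1+\rho)\sqrt{\delta/(4\rho)}$. Then $s(\mathrm e^{-\tau})=1+\delta$, so
$$|P(1+\delta)|\le \mathrm e^{m\tau}\Big(\frac{1+\rho\mathrm e^{\tau}}{1+\rho\mathrm e^{-\tau}}\Big)^n\|P\|_1.$$
We use $\tau\le2\sigma$, $\sinh\tau\le2\sigma(1+\sigma)$, and $\ln(a/b)\le(a-b)/\sqrt{ab}$ for $a\ge b>0$. The logarithm of the factor in front of $\|P\|_1$ is then at most
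$$2m\sigma+\frac{4n\rho(\sigma+\sigma^2)}{1+\rho}=\sqrt\delta\Big(\frac m{\sqrt\rho}+(m+2n)\sqrt\rho\Big)+n(1+\rho)\delta.$$
Substituting $\rho$ gives (12).

Now write $p=uq$, where $u$ is monic of degree $n$ and contains exactly the zeros of modulus at most $R$. Then $n+m\le d$. Put $t=R+(k-R)s$. Every zero $\zeta$ of $u$ satisfies
$$\Big|\frac{t-\zeta}{k-\zeta}-1\Big|\le|s-1|.$$
Hence $P(s)=s^nu(k)q(t)$ satisfies $|P(s)|\le|p(t)|$ for $0\le s\le1$, and $|P(s)|\ge|p(t)|$ for $s\ge1$. Since $m(m+2n)\le2md$, (12) gives (7).

For (8), choose $t_0\in[0,1]$ with $|u(t_0)|\ge4^{-n}$, and let $t\in[0,k+1]$. Then $|u(t)/u(t_0)|\le(4(k+2R))^n$. Every zero $\zeta$ of $q$ satisfies
$$\Big|\frac{t-\zeta}{t_0-\zeta}\Big|\le1+\frac{k+1}{R-1}\le\frac{4(k+2R)}R.$$
Multiplying these bounds gives (8). ∎

## APPENDIX B: Proof of Lemma 2

We bound $\|p\|_{k+1}/\|p\|_1$ for $p\neq0$ when either conclusion fails. If $k\le d^2/L^4$, then (4) bounds it by $(4k+4)^d\le(d^2/L^3)^d$.

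Suppose instead that $k>d^2/L^4$ and $\|p\|_{k+1}>d^2L^{-9}\|p\|_k$. Apply Lemma 1 with $R=k/L$ and $H=1$, and put $\theta=m/d$. Here $2d\delta\le1$, so (7) gives
$$2L-9\ln L-1\le d\sqrt{\frac{8\theta}{k(1-1/L)}}.$$
Therefore $k\le(2+O(\varepsilon))\theta d^2/L^2$. Since $R\ge d^2/L^5$, (8) gives
$$\Big(\frac{\|p\|_{k+1}}{\|p\|_1}\Big)^{1/d}\le4k\Big(1+\frac2L\Big)R^{-\theta}\le(8+O(\varepsilon))\frac{d^2}{L^2}\,\theta\,\mathrm e^{-\theta(2L-5\ln L)}.$$
For $a>0$ we have $\theta\mathrm e^{-a\theta}\le1/(\mathrm ea)$. So the right side is at most $(4/\mathrm e+O(\varepsilon))d^2/L^3$, uniformly in $p$ and $k$. Take $\Lambda_d^{1/d}$ to be the larger of this bound and $d^2/L^3$. ∎

## APPENDIX C: Proof of Lemma 3

Let $(a)_i$ denote the rising factorial, and put
$$Q(u)=\sum_{i=0}^m\binom mi\frac{(m+r+2n+1)_i}{(r+1)_i}(-u)^i.$$
This is the Jacobi polynomial $P_m^{(r,2n)}(1-2u)$, normalized by $Q(0)=1$. Rodrigues' formula reads
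$$u^r(1-u)^{2n}Q(u)=\frac{r!}{(m+r)!}\,\partial_u^m\big[u^{m+r}(1-u)^{m+2n}\big].$$
Multiply by $Q(u)/u$ and integrate by parts $m$ times over $[0,1]$. The boundary terms vanish because $r\ge1$. Since $Q(u)/u-1/u$ is a polynomial of degree less than $m$, we have $(-1)^m\partial_u^m(Q/u)=m!\,u^{-m-1}$. A beta integral remains, and gives
$$\int_0^1\frac{u^{r-1}}{(r-1)!}(1-u)^{2n}Q(u)^2\,du=\frac{r!\,m!\,(m+2n)!}{(m+r)!\,(m+2n+r)!}\le\frac{r!}{(m(m+2n))^r}.\tag{13}$$

Put $S(t)=T_n(2t-1)$ and define
$$c(x)=\int_0^x\frac{(x-t)^{r-1}}{(r-1)!}\,S(t)^2\,Q\Big(\frac{k-t}{k+1}\Big)^2dt.$$
Then $c\in\mathcal M_{d,r}$ and $c(0)=0$.

*Proof of (9).* On $[0,k]$,
$$|S(t)|\le S(k)\Big(\frac{t+1}{k+1}\Big)^n.$$
For $t\ge1$ this holds factor by factor, since the zeros of $S$ lie in $[0,1]$. For $t\le1$ it follows from $|S(t)|\le1$ and $S(k)\ge(2k-1)^n\ge(k+1)^n$. Substituting $u=(k-t)/(k+1)$ and using (13), we get
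$$c(k)\le S(k)^2\,r!\,(H/z)^r.$$

For $s\ge0$, we have $S(k+s)\ge S(k)$, and all terms of $Q(-s/(k+1))$ are nonnegative. The term $i=j$ is at least $\frac{r!}{j!(j+r)!}(zs/H)^j$. Integrating only over $t=k+s$ with $0\le s\le H$ gives
$$c(k+H)\ge S(k)^2\Big(\frac{r!}{j!(j+r)!}\Big)^2z^{2j}H^r\frac{(2j)!}{(2j+r)!}.$$
Dividing the two estimates gives (9).

*Proof of (10).* For $0\le u\le1$,
$$|Q(u)|\le\sum_{i=0}^m\binom mi\frac{d^i}{i!}\le(2\mathrm ed/m)^m.$$
Hence $c(1)\le(2\mathrm ed/m)^{2m}$. Applying (5) $r$ times gives $S(k)^2=c^{(r)}(k)\le(2d^2)^rc(k)$. Finally, the leading coefficient and the zeros of $S$ give $S(k)\ge\frac12(4k-4)^n$. These three bounds give (10). ∎

## APPENDIX D: Proof of Lemma 4

For $N$, send $k+1$ units over two parallel edges with latencies $c$ and the constant $c(k+1)$. Using only the first edge is an equilibrium of cost $(k+1)c(k+1)$. Moving one unit to the second edge gives cost $kc(k)+c(k+1)\le(1+k/J)c(k+1)$.

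Now let $J\ge2k+2$. Put $g(t)=c(t)-c(t-1)$ for the virtual game, and $g=c$ for atomic routing. In both cases $g$ is positive and nondecreasing on the positive integers, and
$$g(k+1)\ge c(k+1)-c(k)>2k\,c(k)\ge2k\,g(k).$$

Take the nodes of a complete $k$-ary tree of depth $h$. The tree only indexes the construction, and its edges are not network edges.

1. Each node $v$ has an edge $e_v$ to a common destination, with cost (or latency) $w_vc$.
2. At depth $i<h$, set $w_v=(2k)^{-i}$. At a leaf, set $w_v=2(2k)^{-(h-1)}g(k)/g(1)$.
3. Each non-root node $v$ has one user. His private source has free edges to $v$ and to its parent $v^+$.

Let every user go through the parent. Internal nodes then have load $k$, and leaves have load $0$. The user of $v$ pays $w_{v^+}g(k)$. His other path costs $w_vg(k+1)$ if $v$ is internal, and $w_vg(1)$ if $v$ is a leaf. Both are strictly larger, so this is a strict equilibrium.

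Order the users by decreasing depth and start from the empty network. By induction, when the user of $v$ arrives, $e_v$ already has its final load, while $e_{v^+}$ charges at most $w_{v^+}g(k)$. So the first circle produces this equilibrium.

The total weight of the internal nodes is $W=\sum_{i<h}2^{-i}\ge1$. The total weight of the leaves is $4k2^{-h}g(k)/g(1)$, which is at most $1$ for large $h$. The equilibrium costs at least $Wc(k)$. Sending each user through his own node costs at most $(W+1)c(1)\le2Wc(1)$. ∎

## APPENDIX E: Proof of Theorem 1

**Three criteria.** In each criterion, the hypothesis is required for every polynomial of the class.

**(V)** If $yg(x+1)\le\frac12xg(x)+\lambda c(y)$ for all integers $x\ge0$ and $y\ge1$, then $V\le2\lambda$.

This follows from (3) and the convexity bound $c(x)\le xg(x)$.

**(A)** If $p(k+1)\le\frac k2p(k)+\lambda p(1)$ for all real $k\ge0$, then $A\le2\lambda$.

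For $y>0$, take $p(t)=\ell(yt)$ and $k=x/y$. This gives
$$y\ell(x+y)\le\tfrac12x\ell(x)+\lambda y\ell(y),\tag{14}$$
which also holds for $y=0$. Now apply (3).

**(N)** If $p(\kappa+1)\le(\kappa+1)p(\kappa)$ for one fixed $\kappa>0$, then $N\le\kappa+1$.

Put $\eta=1/(\kappa+1)$. By (3), it suffices to show $y(\ell(x)-\ell(y))\le(1-\eta)x\ell(x)$. This is clear if $y\ge x$ or $y\le(1-\eta)x$. Otherwise the hypothesis for $p(t)=\ell(\eta xt)$ gives $\ell(y)\ge\ell((1-\eta)x)\ge\eta\ell(x)$, which proves it.

**Upper bounds.** By Lemma 2, (A) holds with $\lambda=\Lambda_d$, because $k>d^2/L^4$ implies $d^2L^{-9}\le k/2$.

For (N), take $\kappa=d^2/(L-\ln L)^2$. By (4),
$$p(\kappa+1)\le\mathrm e^{2d/\sqrt\kappa}p(\kappa)=(d^2/L^2)\,p(\kappa)\le\kappa\,p(\kappa).$$

For (V), note that $g(x+1)\le c'(x+y)$. If $c'(x+y)\le\Lambda_dc'(y)$, then (5) gives $yg(x+1)\le2d^2\Lambda_dc(y)$.

Otherwise, apply Lemma 2 to $p(t)=c'(yt)$ and $k=x/y$. It gives $x\ge k>d^2/L^4$ and
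$$yg(x+1)\le y\,d^2L^{-9}c'(x)\le xL^{-5}c'(x).$$
By (5), $c''\le2L^4c'(x)$ on $[0,x]$. Hence $c'\ge c'(x)/2$ on $[x-1/(4L^4),x]$, and so $g(x)\ge c'(x)/(8L^4)$. Therefore
$$yg(x+1)\le(8/L)\,xg(x)\le\tfrac12xg(x).$$
Thus (V) holds with $\lambda=2d^2\Lambda_d$.

**Lower bounds.** The classes shrink as $r$ grows, so we may assume $r\ge2$. In Lemma 3 take
$$H=1,\qquad j=\lceil L/2+r\ln L\rceil,\qquad k=\Big\lfloor\frac{(m-j)(m+2n)}{j^2}\Big\rfloor-1,$$
with $m$ and $n$ chosen below. Then $z\ge j^2$ and $r\le j\le L$. We use
$$(j+r)!\le j!\,(3j)^r,\qquad(2j+r)!\le(2j)!\,(3j)^r,\qquad j!\le\mathrm e\sqrt j\,(j/\mathrm e)^j.$$
With these, (9) gives
$$\frac{c(k+1)}{c(k)}\ge\frac{\mathrm e^{4j-4}}{27^rj^{r+2}}\ge\frac{d^2L^{3r-2}}{\mathrm e^4\,27^r}\ge d^2.$$
So Lemma 4 applies with $J=d^2$.

For $N$, choose $n=0$ and $m=\lfloor(d-r)/2\rfloor$. Then $k=(1+O(\varepsilon))d^2/L^2$, and Lemma 4 gives the bound in (6).

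For $V$ and $A$, choose $m=\lfloor d/(4L)\rfloor$ and $n=\lfloor(d-r)/2\rfloor-m$. Then
$$k=(1+O(\varepsilon))\frac{d^2}{L^3},\qquad\frac{2n}d=1-\frac1{2L}+O(1/d).$$
In particular $J\ge2k+2$. The denominator in (10) is $\mathrm e^{O(\varepsilon d)}$, and $(4k-4)^{-1/(2L)}=\mathrm e^{-1+O(\varepsilon)}$. Hence
$$\Big(\frac{c(k)}{2c(1)}\Big)^{1/d}\ge\Big(\frac4{\mathrm e}-O(\varepsilon)\Big)\frac{d^2}{L^3}.$$
Lemma 4 completes the proof. ∎

## APPENDIX F: Proof of Lemma 5

By Taylor's formula, $p=p_0+p_1$, where $p_0$ has nonnegative coefficients and
$$p_1(t)=\frac1{(r-1)!}\int_0^t(t-s)^{r-1}p^{(r)}(s)\,ds.$$
Both claims are linear in $p$, and $p_0(k+1)\le\mathrm e^{d/k}p_0(k)\le\sqrt d\,p_0(k)$. So we may assume that $p=p_1$ and $p(k+1)>\sqrt d\,p(k)$.

If $r-1\le L$, put $H=1$ and $\beta=L/2$.

If $r-1>L$, put $H=2(r-1)/L$ and $\beta=(r-1)\ln2$. Up to a constant factor, $p(t)^{1/(r-1)}$ is the $(r-1)$-norm of $s\mapsto(t-s)_+$ with respect to the measure $p^{(r)}(s)\,ds$ on $[0,\infty)$. By Minkowski's inequality it is convex in $t$. Since $H\ge1$,
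$$\Big(\frac{p(k+H)}{p(k)}\Big)^{1/(r-1)}\ge1+H\big(\mathrm e^{L/(2(r-1))}-1\big)\ge2.$$

In both cases $p(k+H)\ge\mathrm e^\beta p(k)$, with $\beta=\Theta(r+L)$ and $H=\Theta((r+L)/L)$. Apply Lemma 1 with $R=k/2$, and put $\theta=m/d$. By (7),
$$\beta\le4d\sqrt{\theta H/k}+4dH/k.$$
Hence, for an absolute constant $B_1$,
$$k\le\max\{64\theta d^2H/\beta^2,\ 8dH/\beta\}\le B_1(\theta D+d/L).$$
Since $D\ge d/(2L)$, this forces $k\le3B_1D$. The second claim follows for any $B>3B_1$.

For the first claim, note that $R\ge d/L\ge\sqrt d$. By (8) and $\theta\mathrm e^{-\theta L/2}\le1/L$,
$$\Big(\frac{p(k+1)}{p(1)}\Big)^{1/d}\le8k\,\mathrm e^{-\theta L/2}\le8B_1\Psi.$$
Take $B=\max\{4,8B_1\}$. ∎

## APPENDIX G: Proof of Theorem 2

**Upper bounds.** Since $BD\ge2d/L\ge\sqrt d$, Lemma 5 gives (N) with $\kappa=BD$.

Criterion (A) holds with $\lambda=O(\Psi)^d$. For $k<2d/L$ this follows from (4). For $k\ge2d/L$ it follows from Lemma 5 and $\sqrt d\le k/2$.

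For (V), put $\ell(t)=c(t+1)-c(t)$, which lies in $\mathcal M_{d,r-1}$. Replacing $r$ by $r-1$ changes $\Psi$ by at most a factor $2$. So for $x,y\ge1$, (14) gives
$$yg(x+1)\le y\ell(x-1+y)\le\tfrac12xg(x)+O(\Psi)^d\,y\ell(y).$$
By convexity and (4), $y\ell(y)\le c(2y)\le8^dc(y)$. For $x=0$, we have $yg(1)\le c(y)$. Thus (V) holds with $\lambda=O(\Psi)^d$.

**Lower bounds.** Raising a value $r<3L$ to $\lceil3L\rceil$ shrinks the class and changes $D$ and $\Psi$ by bounded factors. So assume $r\ge3L$.

First take $c(t)=t^d$ and $k=\lfloor d/(2L)\rfloor-1$. Then $c(k+1)/c(k)\ge\mathrm e^{d/(k+1)}\ge d^2$. Lemma 4 shows that $V^{1/d}$, $A^{1/d}$ and $N$ are $\Omega(d/L)$ for every $r$. This settles $V$ and $A$ when $r>d/L$, and $N$ when $r>d/2$.

In the remaining cases, use Lemma 3 with
$$j=0,\qquad H=\lfloor r/(3L)\rfloor,\qquad k=\lfloor m(m+2n)H/r^2\rfloor-1.$$
Then $z\ge r^2$, and (9) gives
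$$\frac{c(k+H)}{c(k)}\ge\frac{r^{2r}}{r!^2}\ge\frac{\mathrm e^{2r-2}}r\ge\mathrm e^r\ge d^{3H}.$$
So some integer $k'\in[k,k+H)$ has $c(k'+1)\ge d^3c(k')$. Since $k'\le2d^2$, both parts of Lemma 4 apply at $k'$ with $J=d^3$.

For $N$ with $r\le d/2$, take $n=0$ and $m=\lfloor(d-r)/2\rfloor$. Then $k=\Theta(D)$, so $N=\Omega(D)$.

For $V$ and $A$ with $r\le d/L$, take $m=\lfloor d/(4L)\rfloor$ and $n=\lfloor(d-r)/2\rfloor-m$. Then $k=\Theta(D/L)=\Theta(\Psi)$ and $2n=d-O(d/L)$. The denominator in (10) is $\mathrm e^{O(d)}$, and $\ln k=O(L)$. Hence
$$\frac{c(k')}{c(1)}\ge\frac{c(k)}{c(1)}\ge\Omega(\Psi)^d.\qquad∎$$

## APPENDIX H: Proof of Theorem 3

**Upper bound.** Let $t_0$ be the least positive integer $s$ with $s/6\ge(1+1/s)^{d-1}$. This condition is monotone in $s$. It fails at $\lfloor d/L\rfloor$ and holds at $\lceil d/(L-2\ln L)\rceil$. Hence $t_0=(1+O(\varepsilon))d/L$. The definition of $\gamma_s$ gives three facts:

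- $\gamma_s\le t_0/6$ for all $s$.
- $t^{d-1}/\Gamma(t)$ is nondecreasing, and is constant for $t\ge t_0$.
- $\Gamma(t_0)\ge(t_0-1)!/6^{t_0}=\mathrm e^{(1+O(\varepsilon))d}$.

The polynomial $b(t)=c(t)/t$ has degree at most $d-1$. By convexity it is nonnegative and nondecreasing on $[0,\infty)$. So (4) gives
$$b(t)\le(4t/y)^{d-1}b(y)\qquad(t\ge y>0).\tag{15}$$
In particular, (11) is finite. It satisfies $\pi(x)=\max\{2b(x),\pi(x+1)/\gamma_x\}$, and therefore
$$2b(x)\le\pi(x)\le\pi(x+1)\le\gamma_x\pi(x).\tag{16}$$

We claim that for integers $x\ge0$ and $y\ge1$,
$$y\pi(x+1)\le\tfrac12x\pi(x)+\lambda c(y),\tag{17}$$
where $x\pi(x)$ is read as $0$ at $x=0$, and
$$\lambda=2(4t_0)^{d-1}\max\{1/\Gamma(t_0),\ \mathrm e^{-(d-1)}\}.$$
If $x\ge1$ and $x\ge2y\gamma_x$, this follows from (16). So assume $x=0$ or $x<2y\gamma_x$.

*Case $y\le3$.* For $x\ge6$ we would have $2y\gamma_x\le x$. Hence $x<6$ and $\Gamma(x+1)=1$. By (15),
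$$\pi(x+1)\le2(4t_0)^{d-1}c(1)/\Gamma(t_0).$$
Since $yc(1)\le c(y)$, (17) follows.

*Case $y\ge4$.* Put $X=\lceil yt_0/3\rceil$. Since $x<yt_0/3$, we have $X\ge\max\{x+1,t_0,y\}$. By (15) and (16),
$$\pi(x+1)\le\pi(X)=2\sup_{t\ge X}b(t)(X/t)^{d-1}\le2(4X/y)^{d-1}b(y).$$
Since $X/y\le t_0/3+1\le t_0/\mathrm e$, (17) follows again.

The prices are nondecreasing, so the first inequality of (3) holds with $\pi_e$ in place of $g_e$. Together with (16) and (17), it gives
$$C(x)\le\tfrac12\sum_ex_e\pi_e(x_e)\le\lambda C(y).$$
Finally, $\lambda^{1/d}\le(4/\mathrm e+O(\varepsilon))d/L$.

**Lower bound.** We use a load-balancing tree as in [14]. That such an instance remains an equilibrium under every local toll was observed in [6]. Put $t=\lfloor d/L\rfloor$, $n=\lfloor d/2\rfloor-1$ and
$$c(x)=\int_0^x(x-s)\,T_n(2s-1)^2\,ds.$$
Then $c\in\mathcal M_{d,2}$ and $c(1)\le\frac12$. Integrating only over $[t-1,t]$ gives $c(t)\ge\frac18(4t-8)^{2n}$.

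Take a tree whose root has label $t$, and in which a node with label $s$ has $s$ children with label $s-1$. It has $\sum_{s=0}^t t!/s!\le\mathrm e\,t!$ nodes. Build the network of Appendix D on this tree, with all $w_v=1$.

Let every user go through the parent. A node with label $s$ then has load $s$. A user whose own node has label $s-1$ pays $\pi(s)$ on either path, plus the price of one free edge at load $1$. So this is an equilibrium for every local rule, and it costs at least $c(t)$.

Sending each user through his own node costs at most $\mathrm e\,t!\,c(1)$. Since $t!=\mathrm e^{(1+O(\varepsilon))d}$, the ratio is at least
$$\frac{c(t)}{\mathrm e\,t!\,c(1)}\ge\Big(\big(\tfrac4{\mathrm e}-O(\varepsilon)\big)\frac dL\Big)^d.\qquad∎$$
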